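# Short Infimal Trajectories of Strictly Feasible Convex Programmes

Claude

*Autonomous unpublished manuscript*

We study the minimization of a convex function on $R^n$ under finitely many convex inequalities, when a strictly feasible point $x_0$ is given and the infimum, finite or not, is unattained. For analytic nondegenerate problems with a known asymptotic direction, Obuchowska constructed an analytic feasible curve along which the logarithmic penalty function tends to the infimum. We show that a curve with this property exists without any of these three assumptions, and that it can be taken short at all levels at once. For every $\epsilon>0$ there is an analytic, strictly feasible descent curve which reaches each feasible level set within Euclidean length $(2-\frac1{500n})d+\epsilon$, where $d$ is the distance from $x_0$ to that set. For $n\ge2$ the factor cannot be lowered below $2-(2+\ln n)/n$, so the best factor independent of the dimension is exactly $2$. For analytic data the same length bound is achieved by the unique solution of sublinear growth of a second order barrier equation with suitably chosen target values.

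## 1. INTRODUCTION

The subject of this paper is the programme

$$\text{minimize } f(x)\quad\text{subject to: } x\in\mathscr R=\{x\in R^n\mid f_i(x)\le0,\ i\in I=\{1,\dots,m\}\},\tag{1.1}$$

where $f=f_0$ and $f_i$, $i\in I$, are finite convex functions on $R^n$. Throughout, $x_0$ is a fixed strictly feasible point, that is, $f_i(x_0)<0$ for $i\in I$, and the norm is Euclidean. The infimum $f^*\ge-\infty$ need not be attained. For $\alpha>f^*$, let $d(\alpha)$ be the distance from $x_0$ to the set $\{x\in\mathscr R\mid f(x)\le\alpha\}$.

Abrams [1] treated unattained infima by projecting out directions of recession. Obuchowska [18, Theorem 3.1] minimized the logarithmic penalty function on a family of parallel hyperplanes, and obtained a unique analytic curve $C(t)$ with

$$\lim_{t\to\infty}\Big[f(C(t))-\frac1t\sum_{i\in I}\ln(-f_i(C(t)))\Big]=f^*.\tag{1.2}$$

The unconstrained case is treated in [19]. The theorem in [18] requires analytic data, a nondegeneracy condition, and a known direction of recession along which $f$ decreases asymptotically. It gives no estimate of how far one must travel along the curve to reach a level $\alpha$. In Section 4 we show that this length can be an arbitrarily large multiple of $d(\alpha)$, even in the plane.

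Later work on unattained infima describes minimizers at infinity [8], limiting directions of gradient descent and of the regularization path [13], and escape rates of perturbed minimizers under an asymptotic expansion of the data [17]. Lengths of trajectories have been studied in related settings. When a smooth convex function has a minimizer, the length of its gradient flow is at most $e^{O(n\ln n)}$ times the distance to the optimal set [14], and a factor of order $\sqrt n$ occurs already for quadratics [9]. If nested convex sets are revealed one at a time, the best factor for reaching all of them is of order $\sqrt n$, by the recent result [7], which sharpens [6]. Central paths are compared with shortest curves in the barrier metric in [16], with a factor that depends on the barrier parameter.

When the whole problem is known in advance, as it is here, the doubling device used in [3] easily gives some factor independent of $n$. The polygon through the nearest points of the level sets at distances $q^k$, $k\in\mathbb Z$, has factor at most $q\sqrt{(q+1)/(q-1)}$, which is about $3.33$ for the best $q>1$. To our knowledge the best factor has not been determined before.

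We prove that it equals $2$. For differentiable data and an unattained infimum, Theorem 3.1 gives a curve, determined by a barrier equation, which reaches every level $\alpha>f^*$ within length $c_nd(\alpha)+\epsilon$, where

$$c_n=2-\frac1{500n}.$$

No direction of recession and no nondegeneracy condition is needed. If the data are analytic, then so is the curve, and (1.2) holds after an analytic change of parameter. Theorem 3.2 gives an analytic descent curve with the same bound for nondifferentiable data. Theorem 4.1 shows that for $n\ge2$ no factor below $2-(2+\ln n)/n$ is possible, even for analytic problems of the kind considered in [18].

Our barrier is that of Huard's method of centres [11]. Equations of the type $y''\in\partial\phi(y)$ on a half-line, their approximation on bounded intervals, and estimates of $\int t\|y'\|^2dt$ go back to Barbu [4] and Brezis [5], for a fixed function $\phi$ that has a minimizer. We apply these ideas to a moving barrier, timed so that level sets at distance $r$ are imposed at time about $r^2$.

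## 2. PRELIMINARY RESULTS

DEFINITION 2.1. (i) A *trajectory* is a continuous curve $\gamma:[0,\infty)\to\mathscr R$ with $\gamma(0)=x_0$. It is *infimal* if $f(\gamma(t))\to f^*$ as $t\to\infty$.

(ii) For $\alpha>f^*$, $\ell_\gamma(\alpha)$ is the length of $\gamma$ up to the first $t$ with $f(\gamma(t))\le\alpha$. If there is no such $t$, we put $\ell_\gamma(\alpha)=\infty$.

Every trajectory satisfies $\ell_\gamma(\alpha)\ge d(\alpha)$. Let

$$v(r)=\min\{f(x)\mid x\in\mathscr R,\ \|x-x_0\|\le r\},\qquad r\ge0.$$

LEMMA 2.1. *The function $v$ is convex, continuous and nonincreasing. It tends to $f^*$, and $v(d(\alpha))\le\alpha$ for $\alpha>f^*$. If the infimum is unattained, then $v$ is strictly decreasing.*

*Proof.* Convexity follows by taking convex combinations of minimizers, and it gives continuity for $r>0$. Continuity at $0$ follows from that of $f$. Monotonicity, the limit and the inequality are immediate from the definitions. A convex nonincreasing function that takes some value twice is eventually constant, and in that case $f^*$ is attained. ∎

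We shall use Whitney's approximation theorem ([20]; see also [15, Section 1.6]) in the following form. *If $g:R\to R^k$ is of class $C^q$, $q\in\{0,1\}$, and $\eta:R\to(0,\infty)$ is continuous, then there is a real analytic $\tilde g$ with $\|\tilde g^{(j)}(t)-g^{(j)}(t)\|<\eta(t)$ for all $t$ and $0\le j\le q$.*

For a $C^1$ curve $y$ in $R^n$ we write

$$E(t)=E_y(t)=\int_0^ts\|y'(s)\|^2ds.$$

LEMMA 2.2. *If $\rho>0$ and $E(t)\le\rho^2t$ on $[0,T]$, then $\int_0^T\|y'\|\,dt\le2\rho\sqrt T$.*

*Proof.* For $t>0$ we have $2\rho\|y'(t)\|\le t^{-1/2}(E'(t)+\rho^2)$. Integration by parts gives

$$\int_0^Tt^{-1/2}E'(t)\,dt=\frac{E(T)}{\sqrt T}+\frac12\int_0^Tt^{-3/2}E(t)\,dt\le2\rho^2\sqrt T.$$

Hence $2\rho\int_0^T\|y'\|\,dt\le4\rho^2\sqrt T$. ∎

In the next two lemmas $J$ is $[0,T]$ or $[0,\infty)$, $\delta\ge0$, and $y:J\to R^n$ is a $C^2$ curve with $y(0)=0$. We assume that for every $s\in J$ there is a point $a(s)\in R^n$ such that

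$$\|a(s)\|^2\le s,\qquad 2t\langle y''(t),a(s)-y(t)\rangle\le\delta\quad(0\le t\le s).\tag{2.1}$$

Define

$$z(t)=y(t)-ty'(t),\qquad D(t)=(1+\delta)t-2E(t)+t^2\|y'(t)\|^2,$$

$$\Psi_s(t)=\|a(s)-z(t)\|^2+t-D(t).$$

Since $(E/t^2)'=(D-(1+\delta)t)/t^3$, for $0<t\le S$ in $J$ we have

$$\frac{E(t)}{t^2}=\frac{E(S)}{S^2}+(1+\delta)\Big(\frac1t-\frac1S\Big)-\int_t^S\frac{D(s)}{s^3}\,ds.\tag{2.2}$$

LEMMA 2.3. *Assume* (2.1).

(i) *For each $s\in J$ the function $\Psi_s$ is nonincreasing on $[0,s]$, and*

$$\|a(s)-z(s)\|^2\le D(s),\qquad s-D(s)\le\Psi_s(t)\le s\quad(0\le t\le s).\tag{2.3}$$

(ii) *If $J=[0,T]$ and $y'(T)=0$, then $E(t)\le(1+\delta)t$ on $J$.*

*Proof.* (i) From $z'=-ty''$ and $D'=1+\delta+2t^2\langle y',y''\rangle$ we obtain

$$\Psi_s'(t)=2t\langle y''(t),a(s)-y(t)\rangle-\delta\le0.$$

Moreover, $\Psi_s(0)=\|a(s)\|^2\le s$ and $\Psi_s(s)=\|a(s)-z(s)\|^2+s-D(s)$. This gives (2.3).

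(ii) By (i), $D\ge0$. At $t=T$ this means $2E(T)\le(1+\delta)T$. Now apply (2.2) with $S=T$. ∎

Lemmas 2.2 and 2.3 account for the factor $2$. To get below $2$ we show that, in finite dimension, $D$ cannot be small at many well separated points. The argument is a triangular variant of the principle that a perturbed identity matrix has high rank [2].

LEMMA 2.4. *Assume* (2.1) *with $J=[0,\infty)$, and suppose that $E(t)/t^2\to0$ as $t\to\infty$. Then*

$$E(t)\le\Big(1+\delta-\frac1{400n}\Big)t,\qquad t\ge0.$$

*Proof.* Fix $\eta>0$. We first show that there are no points $0\le s_0<\dots<s_{2n}$ with

$$D(s_j)\le\eta\quad(0\le j\le2n),\qquad h_j:=s_j-s_{j-1}\ge100\eta\quad(1\le j\le2n).\tag{2.4}$$

Suppose that such points exist. Write $a_j=a(s_j)$, $z_j=z(s_j)$, and

$$u_j=\frac{a_j-a_{j-1}}{\sqrt{h_j}},\qquad w_j=\frac{z_j-z_{j-1}}{\sqrt{h_j}},\qquad b_j=\frac{a_j-z_{j-1}}{\sqrt{h_j}}.$$

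By (2.3),

$$\|a_j-z_{j-1}\|^2=\Psi_{s_j}(s_{j-1})-s_{j-1}+D(s_{j-1})\in[h_j-\eta,h_j+\eta],$$

so $0.99\le\|b_j\|^2\le1.01$. Also $\|a_j-z_j\|^2\le\eta$ for all $j$, so $u_j$ and $w_j$ lie within $0.1$ of $b_j$. Therefore

$$\|u_j\|\le1.11,\qquad\|w_j\|\le1.11,\qquad\langle w_j,u_j\rangle\ge\tfrac34.\tag{2.5}$$

For $1\le i\le j$ let $\Delta_{ij}=\Psi_{s_j}(s_{i-1})-\Psi_{s_j}(s_i)$. Lemma 2.3(i) gives $\Delta_{ij}\ge0$ and $\sum_{i\le j}\Delta_{ij}\le\eta$. The number $\Delta_{ij}-2\langle a_j,z_i-z_{i-1}\rangle$ does not depend on $j$. Hence, for $i<j$,

$$2\sqrt{h_ih_j}\,\langle w_i,u_j\rangle=\Delta_{ij}-\Delta_{i,j-1},$$

and consequently

$$\sum_{i=1}^{j-1}|\langle w_i,u_j\rangle|\le\frac{2\eta}{200\eta}=0.01\quad\text{for each }j.\tag{2.6}$$

Let $W$ and $U$ be the matrices with columns $w_j$ and $u_j$. Then $A=W^TU$ has order $2n$ and rank at most $n$. Write $A=L+P$, with $L$ lower triangular and $P$ strictly upper triangular.

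Denote the singular values of a matrix by $\sigma_1\ge\sigma_2\ge\cdots$, their sum by $\|\cdot\|_*$, and the Frobenius norm by $\|\cdot\|_F$. We use three standard facts [10, Chapter 3]: $\|\cdot\|_*$ is a norm, $\|W^TU\|_*\le\|W\|_F\|U\|_F$, and $\sigma_{n+i}(A-P)\le\sigma_{n+1}(A)+\sigma_i(P)$. By (2.5) and (2.6),

$$\|P\|_*\le\sum_{i,j}|P_{ij}|\le0.02n,\qquad\|L\|_*\le2n(1.11)^2+0.02n\le2.5n.$$

Since $\sigma_{n+1}(A)=0$, the last $n$ singular values of $L$ have sum at most $0.02n$. The inequality of the arithmetic and geometric means, applied to the first $n$ and to the last $n$ singular values, yields

$$|\det L|\le(2.5)^n(0.02)^n=20^{-n}.$$

But $L$ is triangular, so $\det L\ge(3/4)^{2n}$ by (2.5). This contradiction excludes (2.4).

Now consider the closed set $\{s\ge0\mid D(s)\le\eta\}$. Select its least point, then its least point at least $100\eta$ further to the right, and so on. At most $2n$ points are selected, so the set has measure at most $200n\eta$. As $s^{-3}$ is decreasing, for $t>0$ we get

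$$\int_t^\infty\frac{D(s)}{s^3}\,ds=\int_0^\infty\int_{\{s>t\,\mid\,D(s)>\eta\}}\frac{ds}{s^3}\,d\eta\ge\int_0^\infty\frac{d\eta}{2(t+200n\eta)^2}=\frac1{400nt}.$$

It remains to let $S\to\infty$ in (2.2). ∎

## 3. INFIMAL TRAJECTORY

By a *target function* we mean a function $\beta$, analytic in a neighbourhood of $[0,\infty)$, such that

$$\beta(t)>v(\sqrt t),\qquad t\ge0.$$

By Lemma 2.1 and Whitney's theorem, the difference $\beta(t)-v(\sqrt t)$ can be made smaller than any prescribed positive continuous function.

Given $\beta$, put $g_0(t,x)=f(x)-\beta(t)$ and $g_i(t,x)=f_i(x)$ for $i\in I$. On the open convex set

$$U_t=\{x\mid g_i(t,x)<0,\ i=0,\dots,m\}$$

define $B(t,x)=-\sum_{i=0}^m\ln(-g_i(t,x))$. Finally, let

$$\delta=\frac1{2000n},\qquad\mu(t)=\frac{\delta}{2(m+1)(1+t)}.$$

For differentiable data, the equation of our trajectory is

$$C''(t)=\mu(t)\Big[\frac{\nabla f(C(t))}{\beta(t)-f(C(t))}-\sum_{i\in I}\frac{\nabla f_i(C(t))}{f_i(C(t))}\Big],\qquad C(t)\in U_t,\qquad C(0)=x_0.\tag{3.1}$$

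It is the Euler equation of the functional

$$\int_0^T\Big[\tfrac12\|y'(t)\|^2+\mu(t)B(t,y(t))\Big]dt.\tag{3.2}$$

In the proofs of this section we translate the coordinates so that $x_0=0$. Recall that a differentiable convex function on $R^n$ is of class $C^1$.

LEMMA 3.1. *If $f_0,\dots,f_m$ are differentiable and $\beta$ is a target function, then* (3.1) *has a $C^2$ solution on $[0,\infty)$ with $E_C(t)\le(1-\frac1{500n})t$ for all $t\ge0$.*

*Proof.* We begin with a comparison curve. Each $U_t$ is nonempty: take a feasible point with $f<\beta(t)$ and move it slightly towards $x_0$. Also $0\in U_0$, and a point of $U_t$ belongs to $U_s$ for all $s$ near $t$. A partition of unity therefore gives a smooth curve $w$ with $w(0)=0$ and $w(t)\in U_t$ for all $t\ge0$.

Next we truncate the logarithm. For $j=1,2,\dots$, let $\phi_j$ be the convex increasing $C^1$ function which equals $-\ln(-u)$ for $u\le-1/j$ and is affine for $u\ge-1/j$. Then

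$$\phi_j'(u)=\frac1{\max\{-u,1/j\}},\qquad-u\phi_j'(u)\le1.$$

Consider (3.2) with $T=j$ and with $B$ replaced by $\sum_{i=0}^m\phi_j\circ g_i$, on the curves $y\in H^1(0,j;R^n)$ with $y(0)=0$. The new potential is convex in $x$ and bounded below by $-c(1+\|x\|)$ for some $c=c(j)$. The functional is thus convex, continuous and coercive, and it has a minimizer $y_j$. By the Euler equation and the natural boundary condition, $y_j$ is of class $C^2$ and

$$y_j''=\mu\sum_{i=0}^m\lambda_{ij}\nabla f_i(y_j),\qquad y_j'(j)=0,\qquad\text{where }\lambda_{ij}(t)=\phi_j'(g_i(t,y_j(t))).\tag{3.3}$$

By convexity of the $f_i$, for every $x\in R^n$,

$$\langle y_j'',x-y_j\rangle\le\mu\sum_{i=0}^m\lambda_{ij}\big(g_i(t,x)-g_i(t,y_j)\big)\le\mu\Big[m+1+\sum_{i=0}^m\lambda_{ij}g_i(t,x)\Big].\tag{3.4}$$

Let $a(s)$ be a point at which the minimum $v(\sqrt s)$ is attained. For $t\le s$ we have $f(a(s))\le v(\sqrt t)<\beta(t)$, so $g_i(t,a(s))\le0$ for all $i$. Since $2t\mu(t)(m+1)\le\delta$, inequality (3.4) gives (2.1) for $y_j$. Lemmas 2.3(ii) and 2.2 yield

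$$E_{y_j}(t)\le(1+\delta)t,\qquad\|y_j(t)\|\le3\sqrt t\qquad(0\le t\le j).\tag{3.5}$$

We now show that on a fixed interval the truncation is inactive for large $j$. Fix $S\ge1$ and let $j\ge2S$. The bounds below may depend on $S$ but not on $j$. By (3.5) there is $S_j\in[S,2S]$ with $\|y_j'(S_j)\|\le2$. Choose $\omega>0$ such that $g_i(t,w(t))\le-\omega$ on $[0,2S]$ for all $i$. Taking $x=w(t)$ in (3.4) and integrating by parts, we obtain

$$\begin{aligned}\omega\int_0^{S_j}\mu\sum_i\lambda_{ij}\,dt&\le(m+1)\int_0^{S_j}\mu\,dt-\langle y_j',w-y_j\rangle\big|_{t=S_j}+\int_0^{S_j}\langle y_j',w'-y_j'\rangle\,dt\\&\le(m+1)\int_0^{2S}\mu\,dt+2\|w(S_j)-y_j(S_j)\|+\frac14\int_0^{2S}\|w'\|^2dt.\end{aligned}$$

Hence $\int_0^{S_j}\lambda_{ij}\,dt\le M$ for some $M$. By (3.3) and (3.5), the integrals $\int_0^{S_j}\|y_j''\|\,dt$ are bounded, and so the $y_j'$ are uniformly bounded on $[0,S]$. The functions $g_i(t,y_j(t))$ therefore have a common Lipschitz constant $K>0$ on $[0,S]$.

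Choose $\eta>0$ so small that $K^{-1}\ln(1+KS/(2\eta))>M$, and let $j\ge\max\{2S,1/\eta\}$. Suppose that $g_i(t_0,y_j(t_0))\ge-\eta$ for some $i$ and some $t_0\in[0,S]$. Then $\lambda_{ij}(t)\ge1/(\eta+K|t-t_0|)$ on $[0,S]$, and the integral of $\lambda_{ij}$ exceeds $M$, which is impossible.

Thus $g_i(t,y_j(t))<-\eta\le-1/j$ on $[0,S]$ for all $i$. On this interval $y_j$ solves (3.1), and the $y_j''$ are uniformly bounded. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges in $C^1$ on every bounded interval. Passing to the limit in the integrated equation, we see that the limit $C$ is a $C^2$ solution of (3.1).

By (3.5), $E_C(t)\le(1+\delta)t$. Inequality (3.4) holds for $C$ with the multipliers $-1/g_i(t,C(t))$, so $C$ satisfies (2.1). Lemma 2.4 now gives the assertion, because $\frac1{400n}-\delta=\frac1{500n}$. ∎

THEOREM 3.1. *Let $f_0,\dots,f_m$ be convex and differentiable on $R^n$, let $x_0$ be strictly feasible, and let $\beta$ be a target function.*

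(i) *Equation* (3.1) *has exactly one $C^2$ solution on $[0,\infty)$ with $C(t)/t\to0$ as $t\to\infty$. For every $T>0$, it is the unique minimizer of* (3.2) *among the $C^1$ curves with $y(t)\in U_t$ that agree with $C$ at $0$ and $T$. If $f_0,\dots,f_m$ are analytic, then $C$ is analytic, and differentiation of* (3.1) *expresses all its higher derivatives in terms of $t$, $C$ and $C'$.*

(ii) *For all $t\ge0$,*

$$f(C(t))<\beta(t),\qquad\int_0^t\|C'(s)\|\,ds\le c_n\sqrt t.\tag{3.6}$$

(iii) *If the infimum is unattained and $\epsilon>0$, then $\beta$ can be chosen so that $\beta(t)\to f^*$, the trajectory $C$ is infimal, and*

$$\ell_C(\alpha)\le c_nd(\alpha)+\epsilon\qquad\text{for all }\alpha>f^*.\tag{3.7}$$

(iv) *If $f_0,\dots,f_m$ are analytic and $\beta(t)\to f^*$, then $C$ satisfies* (1.2) *after an increasing analytic change of parameter.*

*Proof.* (i), (ii) Let $C$ be the solution from Lemma 3.1. The first inequality in (3.6) holds because $C(t)\in U_t$. The second follows from Lemma 2.2, since $2\sqrt{1-1/(500n)}\le c_n$. In particular $C(t)/t\to0$.

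Let $u$ be the difference of two solutions with this growth. Convexity of $B(t,\cdot)$ gives $\langle u'',u\rangle\ge0$. Wherever $u\ne0$, it follows that

$$\frac{d^2}{dt^2}\|u\|=\frac{\langle u'',u\rangle}{\|u\|}+\frac{\|u\|^2\|u'\|^2-\langle u,u'\rangle^2}{\|u\|^3}\ge0.$$

On a component of the set $\{t\mid u(t)\ne0\}$, the function $\|u\|$ is positive and convex, and it tends to zero at the left end, because $u(0)=0$. Such a component must be unbounded, and $\|u\|$ grows at least linearly on it. As $u(t)/t\to0$, we conclude that $u=0$.

If $y$ is a competing curve in (3.2), then convexity and integration by parts show that its value exceeds that of $C$ by at least $\frac12\int_0^T\|y'-C'\|^2dt$. This proves the minimum property. For analytic data, the right side of (3.1) is analytic in $(t,C)$. By Cauchy's theorem, solutions of an analytic ordinary differential equation in normal form are analytic, and the equation may be differentiated repeatedly.

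(iii) Extend $v$ by $v(r)=v(0)-r$ for $r<0$. By Lemma 2.1 the extension is continuous and strictly decreasing, so there is a target function with

$$v(\sqrt t)<\beta(t)<v(\sqrt t-\epsilon/2),\qquad t\ge0.$$

Then $\beta(t)\to f^*$, and $f(C(t))<\alpha$ whenever $\sqrt t\ge d(\alpha)+\epsilon/2$. Now (3.7) follows from (3.6).

(iv) Let $Q(t)=\sum_{i\in I}\ln(-f_i(C(t)))$, and put

$$\sigma(t)=\int_0^t\sqrt{1+Q'(s)^2}\,ds,\qquad\tau=\sigma+\sigma^2.$$

The function $\tau$ is analytic, has a positive derivative, and maps $[0,\infty)$ onto itself. Since $|Q|\le|Q(0)|+\sigma$, we have $Q/\tau\to0$. Together with $f^*\le f(C(t))<\beta(t)$, this gives (1.2) in the parameter $\tau$. ∎

If we do not ask for an equation of the curve, then no smoothness of the data is needed, and the objective can be made strictly decreasing.

THEOREM 3.2. *Let $f_0,\dots,f_m$ be finite convex functions on $R^n$, and let $x_0$ be strictly feasible.*

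(i) *There is an infimal trajectory $y$ with $\ell_y(\alpha)\le c_nd(\alpha)$ for all $\alpha>f^*$.*

(ii) *If the infimum is unattained and $\epsilon>0$, then there is an analytic, strictly feasible, infimal trajectory $\Gamma$ along which $f$ strictly decreases, and such that $\ell_\Gamma(\alpha)\le c_nd(\alpha)+\epsilon$ for all $\alpha>f^*$. Its analytic parametrization can be chosen so that* (1.2) *holds for $\Gamma$.*

*Proof.* (i) Mollification gives smooth convex functions $f_i^j\to f_i$, uniformly on bounded sets. For large $j$, the point $x_0$ is strictly feasible for the $j$th problem. Let $v^j$ be the corresponding value function.

If $v(r)$ is attained at $x$ and $0<\theta<1$, then $\theta x$ is strictly feasible, and hence feasible for the $j$th problem when $j$ is large. Letting $j\to\infty$ and then $\theta\to1$ gives $\limsup_jv^j(r)\le v(r)$.

Let $C^j$ be the curve of Theorem 3.1 for the $j$th problem, with a target function smaller than $v^j(\sqrt t)+1/j$. By (3.6) and Lemma 3.1,

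$$\|C^j(t)\|\le2\sqrt t,\qquad\int_a^b\|(C^j)'\|^2dt\le b/a\quad(0<a<b).$$

These curves are therefore uniformly bounded and equicontinuous on bounded intervals, and a subsequence converges locally uniformly to a trajectory $y$ of (1.1). It satisfies $f(y(t))\le v(\sqrt t)$. By lower semicontinuity of length, its length on $[0,t]$ is at most $c_n\sqrt t$. Taking $t=d(\alpha)^2$ proves (i).

(ii) We first construct a descending polygon. Let $\eta=\epsilon/9$ and $\alpha_k=v(k\eta)$, so that $\alpha_k$ decreases strictly to $f^*$. For $k\ge1$, move the point $y((k+1)^2\eta^2)$ towards $x_0$ by at most $2^{-k}\eta$, to obtain a strictly feasible point $y_k$ with $f(y_k)<\alpha_k$. Put $y_0=w_0=x_0$, and let $w_k$ be the first point of the segment $[w_{k-1},y_k]$ at which $f=\alpha_k$.

Let $s_k$ be the length of the polygon $w_0w_1\cdots w_k$. Then

$$s_k+\|y_k-w_k\|=s_{k-1}+\|y_k-w_{k-1}\|\le s_{k-1}+\|y_{k-1}-w_{k-1}\|+\|y_k-y_{k-1}\|.$$

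By induction and the length bound for $y$,

$$s_k\le\sum_{j=1}^k\|y_j-y_{j-1}\|\le c_n(k+1)\eta+2\eta.\tag{3.8}$$

Also $s_k\to\infty$, since otherwise the $w_k$ would converge to a minimizer.

Let $O$ be the set of pairs $(x,p)$ such that $x$ is strictly feasible and $f(x+\tau p)<f(x)$ for some $\tau>0$. The last condition says that the directional derivative $f'(x;p)$ is negative. Thus $O$ is open, and its section at each $x$ is convex. If $p_k$ is the unit direction of the $k$th edge, then $(x,p_k)\in O$ for every $x\in[w_{k-1},w_k]$, because $f(y_k)<\alpha_k\le f(x)$.

Parametrize the polygon by arc length. On a short interval centred at each $s_k$, $k\ge1$, replace the velocity by the linear interpolation between $p_k$ and $p_{k+1}$. This leaves the curve unchanged outside these intervals. The compact sets $\{w_k\}\times[p_k,p_{k+1}]$ lie in $O$. For sufficiently short intervals we therefore get a $C^1$ curve $\gamma$ with $(\gamma,\gamma')\in O$ and $\|\gamma'\|\le1$, which still passes through the midpoint of each edge.

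Along any $C^1$ curve with $(\gamma,\gamma')\in O$, the locally Lipschitz function $f\circ\gamma$ has the negative right derivative $f'(\gamma;\gamma')$, so it strictly decreases. Comparison with the midpoint of $[w_k,w_{k+1}]$ gives $f(\gamma(s_{k+1}))<\alpha_k$ for $k\ge0$.

Write $\gamma(s)=s\psi(s)$. The function $\psi$ is of class $C^1$ and constant near $0$, and we extend it as a constant to $s<0$. Apply Whitney's theorem to $\psi$ with $q=1$, and put $\Gamma(s)=s\tilde\psi(s)$. If the approximation is close enough, then

$$(\Gamma,\Gamma')\in O,\qquad f(\Gamma(s_{k+1}))<\alpha_k\quad(k\ge0),\qquad\int_0^\infty\|\Gamma'-\gamma'\|\,ds\le\eta.$$

Hence $\Gamma$ is an analytic, strictly feasible, infimal trajectory along which $f$ strictly decreases. Given $\alpha>f^*$, take $k=\lceil d(\alpha)/\eta\rceil$. Then $\alpha_k\le\alpha$, and (3.8) gives

$$\ell_\Gamma(\alpha)\le s_{k+1}+\eta\le c_n(k+2)\eta+3\eta\le c_nd(\alpha)+\epsilon.$$

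Finally, choose an analytic function $Q$ that differs by at most $1$ from the continuous function $\sum_{i\in I}\ln(-f_i(\Gamma(s)))$. The change of parameter in the proof of Theorem 3.1(iv) then gives (1.2). ∎

## 4. EXAMPLES AND CONCLUDING REMARKS

Our first example shows that no bound of the form (3.7) holds for the trajectory of [18]. For $M>0$, take

$$f(x)=e^{-x_1},\qquad f_1(x)=-x_2-1,\qquad f_2(x)=x_2-2Mx_1-1,$$

with the origin as initial point and $p=(1,0)^T$ as asymptotic direction. The construction in [18] minimizes the penalty function on the line $x_1=t$, which gives the curve $(t,Mt)^T$. This curve reaches the level $e^{-r}$ after length $r\sqrt{1+M^2}$, whereas $d(e^{-r})=r$.

The second example gives a lower bound for all trajectories. Let $n\ge2$ and $\lambda=n^{1/n}\in(1,2)$. Extend the standard basis $e_1,\dots,e_n$ periodically by $e_{k+n}=e_k$, and consider

$$\text{minimize } f(x)=\sum_{k=1}^\infty e^{-k^2}\ln\big(1+\exp(\lambda^k-\langle e_k,x\rangle)\big)\quad\text{subject to: }-x_1-1\le0.\tag{4.1}$$

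The function $\ln(1+e^u)$ is holomorphic in the strip $|\operatorname{Im}u|<\pi/2$, where its modulus is at most $|u|+3$. The series therefore converges locally uniformly in a complex neighbourhood of $R^n$, and $f$ is analytic. It is positive, and its Hessian is diagonal and positive definite. Each $e_i$ is a direction of recession of the feasible region along which $f$ decreases strictly to a finite limit.

THEOREM 4.1. *Problem* (4.1) *has the unattained infimum $0$. For every strictly feasible $x_0$ and every trajectory $\gamma$,*

$$\limsup_{\alpha\downarrow0}\frac{\ell_\gamma(\alpha)}{d(\alpha)}\ge\frac{1+n^{-1/n}}{1+1/n}\ge2-\frac{2+\ln n}n.\tag{4.2}$$

*Proof.* Put $\theta=1/\lambda$, $Z=\big((1-\theta^{2n})/(1-\theta^2)\big)^{1/2}$ and $\alpha_k=e^{-k^2}\ln2$. The $k$th term of the series shows that

$$f(x)\le\alpha_k\quad\Rightarrow\quad\langle e_k,x\rangle\ge\lambda^k.\tag{4.3}$$

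For $k\ge n$, consider the feasible point

$$z_k=\sum_{j=k-n+1}^k\big(\lambda^j+(k+1)^2\big)e_j.$$

It satisfies $\langle e_j,z_k\rangle\ge\lambda^j+(k+1)^2$ for every $j\le k$. Hence

$$f(z_k)\le e^{-(k+1)^2}+\sum_{j>k}2^{j+1}e^{-j^2}=o(\alpha_k).$$

It follows that $f^*=0$ and that, for large $k$,

$$d(\alpha_k)\le\|z_k-x_0\|=(Z+o(1))\lambda^k.$$

We may assume that the upper limit in (4.2) is finite. Let $c$ be any larger number. Then $\ell_k:=\ell_\gamma(\alpha_k)\le cZ\lambda^k$ for large $k$. Let $y_k$ be the first point of $\gamma$ with $f\le\alpha_k$. These points occur in order along the curve, so

$$\|y_k-y_{k-1}\|\le\ell_k-\ell_{k-1},\qquad\|y_k-x_0\|\le\ell_k.$$

Define

$$p_k=\sum_{j\ge k}\theta^je_j,\qquad b_k=\|p_{k+1}\|\ell_k-\langle p_{k+1},y_k\rangle.$$

Since $\|p_k\|=\theta^kZ/(1-\theta^n)$, the sequence $b_k$ is bounded. The Cauchy–Schwarz inequality gives $b_{k-1}\le\|p_k\|\ell_k-\langle p_k,y_k\rangle$. Using $p_k-p_{k+1}=\theta^ke_k$ and (4.3), we obtain for large $k$

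$$b_k-b_{k-1}\ge\langle p_k-p_{k+1},y_k\rangle-(\|p_k\|-\|p_{k+1}\|)\ell_k\ge1-\frac{cZ^2(1-\theta)}{1-\theta^n}=1-c\,\frac{1+\theta^n}{1+\theta}.$$

Boundedness of $b_k$ forces $c\ge(1+\theta)/(1+\theta^n)$. As $\theta^n=1/n$, this proves the first inequality in (4.2). The second follows from $\theta\ge1-(\ln n)/n$ and $(1+1/n)^{-1}\ge1-1/n$. ∎

To summarize, let $c_n^*$ be the infimum of the numbers $c$ such that every problem (1.1) in $R^n$, with a strictly feasible $x_0$ and an unattained infimum, has a trajectory with $\ell_\gamma(\alpha)\le c\,d(\alpha)$ for all $\alpha>f^*$. Theorems 3.2 and 4.1 give

$$2-\frac{2+\ln n}n\le c_n^*\le2-\frac1{500n}\quad(n\ge2),\qquad\text{and hence}\qquad\sup_nc_n^*=2.$$

In (4.1) we have $d(\alpha)\to\infty$ as $\alpha\downarrow0$, so the lower bound persists if an additive constant is allowed.

The two bounds determine $2-c_n^*$ only up to a factor of order $\ln n$, and we do not know its exact order. The constant $500$ has not been optimized. We also stress that the target function in Theorem 3.1(iii) is chosen with knowledge of $v$, and that the solution of (3.1) is selected by a condition at infinity. The results therefore concern the geometry of convex programmes, and they do not bound the cost of computing the trajectory.

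## REFERENCES

1. R. A. Abrams, Projections of convex programs with unattained infima, *SIAM J. Control* **13** (1975), 706–718.
2. N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.* **18** (2009), 3–15.
3. N. Bansal, M. Böhm, M. Eliáš, G. Koumoutsos, and S. W. Umboh, Nested convex bodies are chaseable, arXiv:1707.05527.
4. V. Barbu, A class of boundary problems for second order abstract differential equations, *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* **19** (1972), 295–319.
5. H. Brezis, Équations d'évolution du second ordre associées à des opérateurs monotones, *Israel J. Math.* **12** (1972), 51–60.
6. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, Chasing nested convex bodies nearly optimally, arXiv:1811.00999.
7. Z. Chen, Y. Liang, and X. Wang, Chasing nested convex bodies optimally, arXiv:2612.21049.
8. M. Dudík, R. E. Schapire, and M. Telgarsky, Convex analysis at infinity: an introduction to astral space, arXiv:2205.03260.
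9. C. Gupta, S. Balakrishnan, and A. Ramdas, Path length bounds for gradient descent and flow, arXiv:1908.01089.
10. R. A. Horn and C. R. Johnson, "Topics in Matrix Analysis," Cambridge Univ. Press, Cambridge, 1991.
11. P. Huard, Resolution of mathematical programming with nonlinear constraints by the method of centres, *in* [12].
12. J. Abadie (Ed.), "Nonlinear Programming," North-Holland, Amsterdam, 1967.
13. Z. Ji, M. Dudík, R. E. Schapire, and M. Telgarsky, Gradient descent follows the regularization path for general losses, *in* "Proceedings of the 33rd Conference on Learning Theory," 2020.
14. P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata* **38** (1991), 211–227.
15. R. Narasimhan, "Analysis on Real and Complex Manifolds," North-Holland, Amsterdam, 1968.
16. Yu. Nesterov and A. Nemirovski, Primal central paths and Riemannian distances for convex sets, *Found. Comput. Math.* **8** (2008), 533–560.
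17. V. Nguyen, Attainment boundaries and escape rates in asymptotically conic optimization, arXiv:2608.10341.
18. W. T. Obuchowska, Convex constrained programmes with unattained infima, *J. Math. Anal. Appl.* **234** (1999), 675–694.
19. W. T. Obuchowska, On the minimizing trajectory of convex functions with unbounded level sets, *Comput. Optim. Appl.* **27** (2004), 37–52.
20. H. Whitney, Analytic extensions of differentiable functions defined in closed sets, *Trans. Amer. Math. Soc.* **36** (1934), 63–89.
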